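\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{A short proof for a polynomially solvable case of unconstrained ($-$1,1)-quadratic fractional optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the minimization of a nonnegative ratio $(x^TAx+\alpha)/(x^TBx+\beta)$ over $\{-1,1\}^n$, where the ranks of $A$ and $B$ are bounded by constants $r_a$ and $r_b$. We give a short, self-contained proof that $O(n^{r_a+r_b}(n+2^k))$ operations suffice, where $k$ counts the indices $i$ with $A_{ii}>0$ or $B_{ii}<0$. The bound is $O(n^{r_a+r_b+1})$ for $k=0$, it is $O(n^{r_a+r_b+2})$ if each matrix contributes at most $\log_2n+O(1)$ such indices, and it is polynomial whenever $k=O(\log n)$. The first two bounds improve those of Yang and Xia by a factor of $\log^2n$. The proof uses one sign flip and one vertex of a polyhedron. It needs no Newton-Dinkelbach iteration, no quadratic programming subroutine and no hyperplane arrangement.
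\end{abstract}

\end{frontmatter}

\section{Introduction}
Given symmetric matrices $A,B\in\mathbb R^{n\times n}$ and numbers $\alpha,\beta\in\mathbb R$, consider the problem
\begin{eqnarray*}
{\rm (P)}~~&\min& \frac{x^TAx+\alpha}{x^TBx+\beta} \\
&{\rm s.t.}& x\in \{-1,1\}^n,
\end{eqnarray*}
and let $\delta^*$ be its optimal value. Throughout, we keep the standing assumptions of Yang and Xia \cite{YX2024}. The denominator is positive on $\{-1,1\}^n$, and $\delta^*\geq0$. The ranks of $A$ and $B$ are at most fixed integers $r_a$ and $r_b$, and the input lists the nonzero eigenvalues of both matrices with their eigenvectors. We put $r=r_a+r_b$. Running time means the number of arithmetic operations and comparisons.

The main result of \cite[Theorems 2.11 and 2.12]{YX2024} bounds the time for solving (P) by
\begin{itemize}
\item[(i)] $O(n^{r+1}\log^2n)$, if $A_{ii}\leq0\leq B_{ii}$ for all $i$;
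\item[(ii)] $O(n^{r+2}\log^2n)$, if each of these two inequalities fails for $O(\log n)$ indices.
\end{itemize}
The constant hidden in $O(\log n)$ is not specified there. The additional factor $n$ in (ii) is the cost of trying all signs of $\log_2n+O(1)$ variables, so we read (ii) as allowing that many exceptions in each matrix. For larger constants we prove a polynomial bound with a larger exponent. We do not prove the exponent $r+2$ for all constants; by Remark \ref{rem:log}, that would solve the partition problem in subexponential time.

The proof in \cite{YX2024} approaches $\delta^*$ by the accelerated Newton-Dinkelbach method of Dadush et al.\ \cite{DKNV2023}. It bounds the number of iterations by combining estimates for a Bregman divergence with a matrix version of a lemma on geometrically decreasing sums \cite{R2013}. Each iteration calls an algorithm for the following special case of (P).

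\subsection{Earlier work on ($-$1,1)-quadratic programming of fixed rank}
A constant denominator leads to the problem
\[
{\rm (QP)}~~\min\left\{x^TQx:~x\in\{-1,1\}^n\right\},
\]
which is NP-hard already in rank one. For negative semidefinite $Q$ of fixed rank, Allemand et al.\ \cite{AFLS2001} solved it in polynomial time by listing the vertices of a zonotope. This approach extends to other convex maximization problems \cite{OR2004,SM2026} and to indefinite quadratic programs on a box \cite{HCR2019}. \c{C}ela et al.\ \cite{CKM2006} obtained further solvable cases from local optimality conditions. Ben-Ameur and Neto \cite{BN2011} linked optimality conditions to the cells of a hyperplane arrangement, which they enumerate recursively. Their algorithm handles matrices of fixed rank with $O(\log n)$ positive diagonal entries, and it is the subroutine used in \cite{YX2024}.

Our proof has two steps, both built on known ideas. First, we apply the single-flip optimality condition, as \cite{BN2011,CKM2006} do for (QP), to Dinkelbach's reformulation \cite{D1967} at the unknown value $\delta^*$. It shows that, outside the exceptional indices, an optimal solution is the sign vector of a point in a subspace that does not depend on $\delta^*$. So there is no need to search for $\delta^*$. Second, we list these sign vectors by solving small linear systems with right-hand sides in $\{0,1\}$. This is the vertex argument that bounds the weights of a threshold function \cite{MTT1961,H1994}. It takes the place of cell enumeration and needs no general position assumption. The contribution is the observation that these two steps are enough. Both are proved in full, and no cited result is used in the proof.

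Section 2 contains the two steps, the algorithm and the resulting solvable cases. Section 3 concludes.

\section{Polynomially solvable case of (P)}
\subsection{\textbf{The sign pattern of an optimal solution}}
If $A=B=0$, every feasible point is optimal. Otherwise, choose a maximal linearly independent set among the given eigenvectors of $A$ and $B$, and make it the columns of $V\in\mathbb R^{n\times d}$. Then $V$ has rank $d$, with $1\leq d\leq r$. Denote its rows by $v_1^T,\dots,v_n^T$. Expressing the eigenvectors in the two spectral decompositions through the columns of $V$ gives
\begin{equation}\label{eq:factor}
A=V\hat AV^T,\qquad B=V\hat BV^T
\end{equation}
with $d\times d$ matrices $\hat A$ and $\hat B$. This is linear algebra on at most $r$ vectors of length $n$, so it takes time $O(n)$. The same time suffices to find the set of exceptional indices
\[
K=\{i:~A_{ii}>0~\text{or}~B_{ii}<0\},\qquad k=|K|.
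\]
We set $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ for $t\leq0$.

\begin{lemma}\label{lem:flip}
There are an optimal solution $x$ of {\rm (P)} and a vector $w\in\mathbb R^d$ such that $x_i=\sgn(v_i^Tw)$ for all $i\notin K$.
\end{lemma}
\begin{proof}
Let $Q=\delta^*B-A$. Since the denominator is positive, $x^TQx\leq\alpha-\delta^*\beta$ holds on $\{-1,1\}^n$, with equality exactly at the optimal solutions of (P). Choose an optimal solution $x$ with as few entries equal to $1$ as possible.

Fix $i\notin K$. Then $Q_{ii}\geq0$, because $\delta^*\geq0$. Let $x'=x-2x_ie_i$ be $x$ with its $i$-th sign flipped. Expanding $x'^TQx'$ gives
\begin{equation}\label{eq:flip}
4x_i(Qx)_i=\left(x^TQx-x'^TQx'\right)+4Q_{ii}\geq0.
\end{equation}
If $x_i=-1$, this says that $(Qx)_i\leq0$. If $x_i=1$, then $x'$ has fewer entries equal to $1$ and is not optimal, so the inequality is strict and $(Qx)_i>0$. Hence $x_i=\sgn((Qx)_i)$. By (\ref{eq:factor}), $Qx=Vw$ for $w=(\delta^*\hat B-\hat A)V^Tx$.
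\end{proof}

\subsection{\textbf{An enumeration method and its computational complexity}}
Call a set $I$ of $d$ indices a \emph{basis} if the matrix $V_I$ with rows $v_i^T$, $i\in I$, is nonsingular. Define
\[
U=\left\{V_I^{-1}s:~I~\text{is a basis},~s\in\{0,1\}^d\right\}.
\]
The next lemma allows us to look for the unknown vector $w$ in this finite set.

\begin{lemma}\label{lem:vertex}
For every $w\in\mathbb R^d$ there is $u\in U$ such that $\sgn(v_i^Tu)=\sgn(v_i^Tw)$ for all $i$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the polyhedron of all $u\in\mathbb R^d$ satisfying the $n$ constraints
\[
v_i^Tu\geq1~~\text{if}~v_i^Tw>0,\qquad v_i^Tu\leq0~~\text{if}~v_i^Tw\leq0.
\]
It contains a large positive multiple of $w$, and all its points have the required signs. Take $u\in\Omega$ at which as many constraints as possible are tight.

Suppose that some $z\neq0$ is orthogonal to the vectors $v_i$ of all tight constraints. These constraints remain tight on the line $u+\mathbb Rz$. Since $Vz\neq0$, the line leaves $\Omega$, and at the point where it does so a further constraint is tight. This contradicts the choice of $u$. So the tight indices contain a basis $I$, and $V_Iu\in\{0,1\}^d$.
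\end{proof}

By (\ref{eq:factor}), the objective value of $x$ is $h(V^Tx)=h(\sum_ix_iv_i)$, where
\[
h(y)=\frac{y^T\hat Ay+\alpha}{y^T\hat By+\beta}
\]
can be evaluated in time $O(1)$. The algorithm tries every $u\in U$ together with every choice of signs on $K$. For $K=\emptyset$ there is just the empty choice, and the sum in line 1 is $0$.

\begin{algorithm}[H]
\caption{Enumeration method for (P).}\label{alg}
\textbf{Input:} $V$, $\hat A$, $\hat B$, $\alpha$, $\beta$ and $K$.\\
\textbf{Output:} An optimal solution of (P).
\begin{algorithmic}[1]
\State list the sums $t(\xi)=\sum_{i\in K}\xi_iv_i$ for all $\xi\in\{-1,1\}^K$
\For{$u\in U$}
\State $y\leftarrow\sum_{i\notin K}\sgn(v_i^Tu)\,v_i$
\State evaluate $h(y+t(\xi))$ for all $\xi$, keeping the pair $(u,\xi)$ of least value so far
\EndFor
\State for the kept pair, \textbf{return} $x$ with $x_i=\sgn(v_i^Tu)$ for $i\notin K$ and $x_i=\xi_i$ for $i\in K$
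\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm \ref{alg} solves {\rm (P)} in time $O(n^{r}(n+2^k))$.
\end{theorem}
\begin{proof}
Every pair $(u,\xi)$ defines a feasible point $x$ as in line 6, and $h(y+t(\xi))$ is its objective value. By Lemmas \ref{lem:flip} and \ref{lem:vertex}, one of these points is optimal.

For line 1, start with the list $(0)$ and, for each $i\in K$ in turn, replace every entry $t$ by $t-v_i$ and $t+v_i$. This takes time $O(2^k)$, and the position of an entry encodes its $\xi$. The loop runs through at most $2^d\binom nd=O(n^r)$ pairs $(I,s)$. Each pair costs $O(1)$ to test $V_I$ and compute $u$, then $O(n)$ in line 3 and $O(2^k)$ in line 4.
\end{proof}

\subsection{\textbf{Polynomially solvable cases}}
Cases (i) and (ii) follow by inserting the value of $k$ in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:one}
If $A_{ii}\leq0\leq B_{ii}$ for all $i$, then {\rm (P)} is solvable in time $O(n^{r_a+r_b+1})$.
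\end{theorem}
\begin{proof}
Here $k=0$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $c_a,c_b\geq0$ be constants. Suppose that $A_{ii}>0$ for at most $c_a\log_2n+O(1)$ indices and that $B_{ii}<0$ for at most $c_b\log_2n+O(1)$ indices. Then {\rm (P)} is solvable in time $O(n^{r_a+r_b+\max\{1,\,c_a+c_b\}})$. For $c_a=c_b=1$, this is $O(n^{r_a+r_b+2})$.
\end{theorem}
\begin{proof}
Here $2^k=O(n^{c_a+c_b})$.
\end{proof}

The next two remarks explain the hypotheses. They refer to the NP-complete partition problem \cite{GJ1979}: given $a\in\mathbb Z^m$, decide whether $a^Tx=0$ for some $x\in\{-1,1\}^m$.

\begin{remark}\label{rem:log}
Fix $c>0$ and pad $a$ with zeros to length $n=\max\{m,\lceil2^{m/c}\rceil\}$. Take $A=aa^T$, $B=0$, $\alpha=0$ and $\beta=1$. Then $r=1$ and $k\leq c\log_2n$, and $\delta^*=0$ exactly when a partition exists. If the bound in (ii) held for every constant $c$, partition would be decided in $O(2^{3m/c}m^2)$ operations for every $c$, hence in $O(2^{\varepsilon m})$ operations for every $\varepsilon>0$. The best bound we know of is the randomized time $O(2^{0.49m})$ reported in \cite{O2026}. On these instances (P) is a single instance of (QP), so the Newton-Dinkelbach iteration of \cite{YX2024} is of no help with them.
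\end{remark}

\begin{remark}
The assumption $\delta^*\geq0$ is introduced in \cite{YX2024} as a normalization and is then used in the proof. The normalization replaces $A$ by $A+\gamma B$ with $\gamma>0$, which can create positive diagonal entries. So the assumption must hold for the same data as the diagonal conditions. Without it, case (i) is NP-hard: for $A=0$, $\alpha=-1$, $B=aa^T$ and $\beta=1$, we have $\delta^*=-1$ exactly when a partition exists.
\end{remark}

Finally, the proof covers linear terms, which \cite{YX2024} leaves for future work.

\begin{remark}
Add $2p^Tx$ to the numerator and $2q^Tx$ to the denominator, still assuming a positive denominator and $\delta^*\geq0$. Choose the columns of $V$ among the eigenvectors, $p$ and $q$. Then $d\leq r+2$, and the objective is again a ratio of quadratic functions of $V^Tx$. Put $g=\delta^*q-p$. In the proof of Lemma \ref{lem:flip}, replace the function $x^TQx$ by $x^TQx+2g^Tx$. Then (\ref{eq:flip}) holds with $Qx+g$ in place of $Qx$, and this vector lies in the column space of $V$. The rest is unchanged, and the running time is $O(n^{r+2}(n+2^k))$.
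\end{remark}

\section{Conclusion}
Outside the $k$ exceptional indices, some optimal solution of (P) is the sign vector of $VV_I^{-1}s$ for a basis $I$ and a $0$-$1$ vector $s$. Checking these candidates solves (P) in time $O(n^{r_a+r_b}(n+2^k))$. This gives the polynomially solvable cases of \cite{YX2024} by elementary linear algebra.

\end{document}
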